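\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BDn}{\widehat{BD}_n}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{\bf Spherical depth in Hilbert spaces: an exact condition for uniform consistency, and minimax rates under a margin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spherical depth (DCOPS) in a separable Hilbert space. Fraiman, Gamboa and Moreno state that its empirical version is uniformly consistent whenever spheres have probability zero. We show that this is false: for a narrow smooth bump with random position and height, the uniform error stays close to one. We give a necessary and sufficient condition for uniform consistency, and determine the asymptotic error of every distribution within a factor of two. We then consider distributions on the unit ball, in dimension $12\le k\le\infty$, under a margin condition with exponent $\alpha\in(0,1]$ and a fixed constant $L\ge6$. For them the minimax rate in the uniform norm is $\min\{k^{(2-\alpha)/4}n^{-1/2},\,n^{-\alpha/(2+\alpha)}\}$, and the empirical depth attains it.
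\end{abstract}

\section{Introduction}

A depth function ranks points by how central they are for a distribution. The classical examples are the half--space depth \cite{tukey} and the simplicial depth \cite{liu}. Since a depth is usually evaluated at points chosen from the data, one needs its empirical version to converge uniformly. For functional data this is delicate. Several classical depths degenerate \cite{cc}, and band--type depths can fail to be uniformly consistent \cite{gn}, whereas the spatial depth is uniformly consistent regardless of the dimension \cite{gyk}.

The spherical depth of Elmore, Hettmansperger and Xuan \cite{ehx} is attractive here because it only requires inner products. Let $X_1,X_2,\dots$ be iid with distribution $P$ on a real separable Hilbert space $\Hs$, and let $B_{xy}$ be the closed ball with diameter $\overline{xy}$. A point $p$ belongs to $B_{xy}$ exactly when
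\[
K_p(x,y):=\langle x-p,y-p\rangle\le0 .
\]
The depth, its empirical version and the uniform error are
\begin{gather*}
BD(p):=\Pr(p\in B_{X_1X_2}),\qquad
\BDn(p):=\binom n2^{-1}\sum_{i<j}\mathbf 1\{p\in B_{X_iX_j}\},\\
\Delta_n:=\sup_{p\in\Hs}|\BDn(p)-BD(p)|.
\end{gather*}
We write $BD_P$ when $P$ varies. In $\R^k$, Vapnik--Chervonenkis (VC) theory gives $\E\Delta_n=O(\sqrt{k/n})$.

Fraiman, Gamboa and Moreno \cite{fgm} extended this depth to Riemannian manifolds under the name DCOPS, and also considered Hilbert spaces. Their Theorem 3.5 asserts, in particular, that $\Delta_n\to0$ a.s.\ under the following condition.

\medskip
\textbf{HB)} Every sphere of $\Hs$ has $P$--measure zero.
\medskip

\noindent They deduce consistency and qualitative robustness of the deepest point. They give no rate in this setting.

Our objective is to find out how much can be true here. We obtain three answers.
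\begin{itemize}
\item \emph{Condition HB is not sufficient.} Under HB, $\liminf\Delta_n$ can be arbitrarily close to one. Consistency can fail even if, in addition, no fixed point lies on the boundary of $B_{X_1X_2}$ with positive probability.
\item \emph{There is an exact condition.} We define a number $\tau(P)$ such that, for every $P$, all limit points of $\Delta_n$ lie a.s.\ in $[\tau(P)/2,\tau(P)]$.
\item \emph{Bounded densities give a cube--root rate.} Suppose that $P$ lives on the unit ball and that the variables $K_p(X_1,X_2)$ have uniformly bounded densities. Then $\E\Delta_n=O(n^{-1/3})$ in every dimension. In infinite dimension no estimator has a better worst--case rate, and a uniform central limit theorem can fail.
\end{itemize}

The link between uniform convergence and the mass near boundaries goes back to Billingsley and Tops{\o}e \cite{bt}, and is the starting point of \cite{fgm}. Our upper bound on the rate combines the Gaussian perturbation of half--spaces in \cite{lst} with the chaining of PAC--Bayes inequalities in \cite{ab}. The spherical depth of functional data is also treated by Mendro\v s and Nagy \cite{mn}. We have not had access to that text, and we claim no priority for the elementary sufficient conditions in Corollaries \ref{cor1} and \ref{cor2}.

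Section \ref{setup} fixes the notation. Section \ref{main} states the criterion and the rates, and Section \ref{examples} gives the counterexamples. The proofs are collected in the Appendix.

\section{The setup}\label{setup}

Let $P^2:=P\otimes P$ and $U_n:=\frac1{n(n-1)}\sum_{i\ne j}\delta_{(X_i,X_j)}$, $n\ge2$. With $A_p:=\{K_p\le0\}\subset\Hs^2$ we have $BD(p)=P^2(A_p)$ and $\BDn(p)=U_n(A_p)$. The error $\Delta_n$ is universally measurable, being the supremum of a jointly Borel function over a Polish space.

\subsection{Limits of the kernels}

In infinite dimension a bounded sequence can lose part of its norm in a weak limit. The lost part reappears in $K_p$ as an additive constant.

\begin{lemma}\label{closure}
Let $\mu_m\to\mu$ weakly, for probability measures on $\Hs^2$, and let $p_m\in\Hs$.
\begin{enumerate}[label=(\alph*)]
\item If $\|p_m\|\to\infty$, then $\mu_m(A_{p_m})\to0$.
\item If $(p_m)$ is bounded, then along a subsequence $p_m\to p$ weakly and $\|p_m-p\|^2\to c\ge0$. Along it, $K_{p_m}\to K_p+c$ uniformly on compact sets, and the law of $K_{p_m}$ under $\mu_m$ converges to that of $K_p+c$ under $\mu$.
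\item If $\dim\Hs=\infty$, then for all probability measures $\mu,\nu$ on $\Hs^2$,
\[
\sup_{p\in\Hs,\ c\ge0}|(\mu-\nu)(K_p+c\le0)|=\sup_{p\in\Hs}|(\mu-\nu)(A_p)|.
\]
\end{enumerate}
\end{lemma}

We call $S_{p,c}:=\{(x,y):K_p(x,y)=-c\}$, for $p\in\Hs$ and $c\ge0$, a \emph{tie set}. For $c=0$ it consists of the pairs for which $p$ is on the boundary of $B_{xy}$.

\subsection{The finite--dimensional part of a distribution}

Consider the linear subspaces of $\Hs$, closed or not, whose algebraic dimension is at most countable. Among them there is one, $F$, of maximal $P$--measure: take the span of a maximizing sequence. For any other such subspace $F'$, maximality applied to $F+F'$ gives
\begin{equation}\label{max}
P(F'\setminus F)=0 .
\end{equation}
In particular $F$ is unique up to a null set. We define
\begin{equation}
\tau(P):=\sup_{p\in\Hs,\ c\ge0}P^2\big(S_{p,c}\setminus F^2\big),\qquad F^2:=F\times F .
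\end{equation}

\section{DCOPS in Hilbert spaces}\label{main}

\subsection{An exact condition for uniform consistency}

\begin{theorem}\label{criterion}
Let $P$ be any Borel probability measure on $\Hs$.
\begin{enumerate}[label=(\alph*)]
\item Almost surely,
\[
\tfrac12\,\tau(P)\le\liminf_n\Delta_n\le\limsup_n\Delta_n\le\tau(P).
\]
Hence $\BDn$ is uniformly consistent, a.s.\ or in probability, if and only if $\tau(P)=0$.
\item Let $\dim\Hs=\infty$. Then $\sup_p|BD_{P_m}(p)-BD_P(p)|\to0$ for every sequence $P_m$ converging weakly to $P$ if and only if all tie sets are $P^2$--null.
\end{enumerate}
\end{theorem}

Part (b) identifies when the continuity property behind the robustness claim of \cite{fgm} holds. A simple valid replacement for HB concerns hyperplanes instead of spheres.

\begin{corollary}\label{cor1}
If every closed affine hyperplane is $P$--null, or if $P$ is carried by countably many finite--dimensional subspaces, then $\Delta_n\to0$ a.s.
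\end{corollary}

Indeed, in the first case $P$ has no atoms and the section of $S_{p,c}$ at any $y\ne p$ is a hyperplane. In the second case $P(F)=1$. The first case covers all Gaussian laws with injective covariance.

Consistency of the deepest point survives in the weak topology, with no condition on ties.

\begin{corollary}\label{cor2}
Suppose that $BD$ has a unique maximizer $\theta$, and let $\hat\theta_n$ maximize $\BDn$. Then a.s.\ $\hat\theta_n\to\theta$ weakly. The convergence holds in norm if $P^2(-t<K_\theta\le0)>0$ for all $t>0$.
\end{corollary}

\subsection{The optimal rate}

To obtain a rate we quantify the absence of ties by a margin condition, in the spirit of \cite{mt}. Let $k=\dim\Hs\le\infty$, $0<\alpha\le1$ and $L>0$.

\medskip
\textbf{Condition M.} The distribution $P$ is carried by the closed unit ball, and
\[
P^2(|K_p|\le t)\le Lt^\alpha\qquad\text{for all }p\in\Hs,\ t>0 .
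\]
We denote the class of these distributions by $\mathcal P_k(\alpha,L)$. The inequality holds with $\alpha=1$ if every $K_p(X_1,X_2)$ has a density bounded by $L/2$. Put
\[
\rho_{n,k}:=\min\big\{k^{(2-\alpha)/4}\,n^{-1/2},\ n^{-\alpha/(2+\alpha)}\big\}.
\]

\begin{theorem}\label{rate}
Let $n\ge2$ and $0<\alpha\le1$.
\begin{enumerate}[label=(\alph*)]
\item There is $C=C(\alpha,L)$ such that $\E\Delta_n\le C\rho_{n,k}$ for all $1\le k\le\infty$ and all $P\in\mathcal P_k(\alpha,L)$.
\item There is an absolute constant $c_0>0$ such that, for $12\le k\le\infty$ and $L\ge6$, every estimator $\widetilde D_n$ based on $X_1,\dots,X_n$ satisfies
\[
\sup_{P\in\mathcal P_k(\alpha,L)}\E\sup_{p\in\Hs}|\widetilde D_n(p)-BD_P(p)|\ge c_0\,\rho_{n,k},
\]
with outer expectation if necessary. The distributions used fulfil HB. For $\alpha=1$, every $K_p(X_1,X_2)$ has under them a density bounded by $3$.
\end{enumerate}
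\end{theorem}

For $\alpha=1$ the factor $k^{1/2}$ of the VC bound thus becomes $k^{1/4}$, and the dimension stops mattering at $k=n^{2/3}$.

\section{Some examples}\label{examples}

The argument for Theorem 3.5 of \cite{fgm} has two gaps. It applies HB to the conditional law of the center of $B_{X_1X_2}$ given its radius, although HB concerns the law of $X_1$. It also uses a compact set that contains a ball. The first two examples show, respectively, that neither gap can be closed.

\subsection{A randomly placed bump}

Let $\Hs=L^2(0,1)$ and $0<\delta<1/3$. Let $\varphi\ge0$ be a nonzero smooth function supported in $[0,\delta]$, and put $\varphi_u:=\varphi(\cdot-u)$. Take $X=\zeta\varphi_\xi$, where $\zeta$ and $\xi$ are independent and uniform on $[1,2]$ and $[0,1-\delta]$.

\begin{theorem}\label{bump}
The law of $X$ fulfils HB, and $\liminf_n\Delta_n\ge1-3\delta$ a.s.
\end{theorem}

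\subsection{A continuous depth whose empirical version is inconsistent}

One might try to repair HB by requiring $P^2(S_{p,0})=0$ for all $p$, which makes $BD$ continuous by dominated convergence. This is not enough, so the values $c>0$ cannot be omitted from the definition of $\tau$.

Let $\Hs=\ell^2$, with basis $e_0,e_1,\dots$. The Hilbert matrix $G=\big(1/(i+j+1)\big)_{i,j\ge0}$ defines a bounded positive operator, so $M:=I+G$ is positive and invertible. Take independent variables $\zeta_j$, uniform on $(0,1)$, $b_j$, Bernoulli with parameter $1/(j+1)$, and $\epsilon$, uniform on $\{-1,1\}$. Put
\[
Z:=\sum_{j\ge1}2^{-j}\zeta_jb_je_j,\qquad X:=M^{\epsilon/2}(\epsilon e_0+Z).
\]

\begin{theorem}\label{muntz}
The law of $X$ fulfils HB, and $P^2(S_{p,0})=0$ for every $p\in\Hs$. Nevertheless $\liminf_n\Delta_n\ge1/8$ a.s.
\end{theorem}

\subsection{Failure of the central limit theorem}

The distributions in Theorem \ref{rate}(b) depend on $n$. For the empirical depth, a single distribution is almost as bad.

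\begin{theorem}\label{noclt}
Let $\dim\Hs=\infty$ and $0<\alpha\le1$. There is $P\in\mathcal P_\infty(\alpha,6)$, fulfilling HB, such that
\[
\liminf_n\ n^{\alpha/(2+\alpha)}(\log n)^2\,\Delta_n>0\quad\text{a.s.}
\]
In particular $\sqrt n(\BDn-BD)$ has no limit law in $\ell^\infty(\Hs)$.
\end{theorem}

\section{Concluding remarks}

\begin{itemize}
\item Uniform consistency of DCOPS in a Hilbert space is decided by the ties outside the finite--dimensional part of $P$. Condition HB is neither sufficient nor, by Corollary \ref{cor1}, necessary.
\item Such ties occur in simple functional models, because curves with disjoint supports are orthogonal.
\item Under Condition M, with $k\ge12$ and $L\ge6$, no smoothing or dimension reduction can improve the worst--case order of the error of $\BDn$.
\item We have not located the asymptotic error inside $[\tau/2,\tau]$, and our rates assume bounded data. The counterexamples do not concern the results of \cite{fgm} on compact manifolds.
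\end{itemize}

\section*{Appendix}

\subsection*{(A) Proof of Lemma \ref{closure}}

(a) If $\|x\|,\|y\|\le R$, then all points of $B_{xy}$ have norm at most $2R$. The claim follows because $(\mu_m)$ is tight.

(b) The subsequence exists by weak compactness, and along it $\|p_m\|^2\to\|p\|^2+c$. We have
\begin{equation}\label{expand}
K_p(x,y)=\langle x,y\rangle-\langle p,x+y\rangle+\|p\|^2 .
\end{equation}
The functionals $\langle p_m,\cdot\rangle$ are equicontinuous and converge pointwise, hence uniformly on compact sets. Together with tightness, this gives both assertions.

(c) If $(v_m)$ is orthonormal, then $K_{p+\sqrt c\,v_m}\to K_p+c$ pointwise. So $|(\mu-\nu)(K_p+c\le0)|$ is at most the right--hand side whenever $(\mu+\nu)(S_{p,c})=0$. For fixed $p$ this excludes countably many $c$. The excluded values $c>0$ are reached by limits from below, and $c=0$ is trivial. \QEDB

\subsection*{(B) Proof of Theorem \ref{criterion} and Corollary \ref{cor2}}

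We use the strong law $U_n(A)\to P^2(A)$ for a symmetric Borel set $A$. It holds uniformly over any VC class of such sets with a jointly Borel parametrization by a Polish space \cite[Corollary 3.3]{ag}.

\medskip
\emph{Upper bound in (a).} Fix $\gamma>0$. Choose a compact set $Q$ with $P(Q)\ge1-\gamma$ and a finite--dimensional subspace $E\subset F$ with $P(F\setminus E)\le\gamma$. Split $\Hs^2$ into $E^2$, the set $W:=Q^2\setminus F^2$, and a remainder of measure at most $4\gamma$. The remainder contributes at most $4\gamma$ to $\limsup\Delta_n$.

By \eqref{expand}, the restrictions of the $K_p$ to $E^2$ lie in a finite--dimensional space of functions. Thus the sets $A_p\cap E^2$ form a VC class \cite{dudley}, and their contribution tends to zero.

Let $R$ bound the norm on $Q$. If $\|p\|>2R$, then $A_p\cap W$ is empty. Let $\mathcal K$ be the closure of $\{K_p:\|p\|\le2R\}$ in the uniform norm on $Q^2$. By Lemma \ref{closure}(b), $\mathcal K$ is compact and each $f\in\mathcal K$ has the form $K_q+c$ with $c\ge0$. Hence there is $t_f>0$ with
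\[
P^2(W\cap\{|f|\le t_f\})\le\tau(P)+\gamma .
\]
Cover $\mathcal K$ by finitely many of the open balls with center $f$ and radius $t_f$. If $K_p$ lies in the ball around $f$, then
\[
W\cap\{f<-t_f\}\ \subset\ W\cap A_p\ \subset\ W\cap\{f\le t_f\}.
\]
The strong law for these finitely many bracketing sets gives
\[
\limsup_n\sup_p|(U_n-P^2)(W\cap A_p)|\le\tau(P)+\gamma .
\]
So $\limsup\Delta_n\le\tau(P)+5\gamma$ a.s., and we let $\gamma\downarrow0$ along a sequence.

\medskip
\emph{Lower bound in (a).} We may assume $\dim\Hs=\infty$, since otherwise $\tau(P)=0$. Fix a tie set $S=S_{p,c}$. We show that, for every $n$,
\begin{equation}\label{finite}
2\Delta_n\ge U_n(S\setminus F^2)\quad\text{a.s.}
\end{equation}
The strong law along a maximizing sequence of tie sets then gives the result. By \eqref{max} we may add $p$ to the span of $F$. After a translation we may then take $p=0$.

For $w\ne0$ let $S(w):=S\cap\{\langle w,x+y\rangle>0\}$. By \eqref{expand}, as $\lambda\downarrow0$ the indicator of $\{K_{\lambda w}+c\le0\}$ converges pointwise to that of the disjoint union $\{K_0+c<0\}\cup S(w)$. By Lemma \ref{closure}(c), $U_n$ and $P^2$ differ on this union by at most $\Delta_n$. Subtracting, we get for all $w,w'\ne0$
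\begin{equation}\label{two}
|(U_n-P^2)(S(w))-(U_n-P^2)(S(w'))|\le2\Delta_n .
\end{equation}

Apply \eqref{max} successively to $F+\operatorname{span}(X_1,\dots,X_{i-1})$. It shows that a.s.\ the observations outside $F$ are linearly independent modulo $F$. Fix such a sample, and let $V$ be its span. There is $v\in V$, orthogonal to $V\cap F$, with $\langle v,X_i\rangle=1$ for every $X_i\notin F$.

A Gaussian vector with injective covariance on $V^\perp$ is a.s.\ not orthogonal to a given $z\notin V$. By Fubini's theorem there is therefore a nonzero $u\in V^\perp$ with
\[
P^2\big(\langle u,x+y\rangle=0,\ x+y\notin V\big)=0 .
\]
Conditioning on either coordinate and using \eqref{max}, we see that almost every pair with $x+y\in V$ belongs to $F^2$. For such a pair $x+y\in V\cap F$. Thus $\langle u,x+y\rangle=0$ implies $\langle v,x+y\rangle=0$, for $P^2$--almost every pair. It follows that
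\[
P^2(S(u+\eta v))\to P^2(S(u))\quad\text{as }\eta\downarrow0 .
\]
On the other hand, $U_n(S(u))=0$ and $U_n(S(u+\eta v))=U_n(S\setminus F^2)$ for every $\eta>0$. Now \eqref{two} gives \eqref{finite}.

\medskip
\emph{Part (b).} Suppose that all tie sets are null, and let $(p_m)$ be any sequence. By Lemma \ref{closure}(a) and (b), every subsequence has a further subsequence along which $P_m^2(A_{p_m})$ and $P^2(A_{p_m})$ have the same limit, either $0$ or $P^2(K_p+c\le0)$. This is uniform convergence.

Conversely, let $P_m$ be the law of $X_1+\Gamma/m$, where $\Gamma$ is an independent Gaussian vector with injective covariance. Hyperplanes are $P_m$--null, so $P_m^2(S_{p,c})=0$. Apply Lemma \ref{closure}(c) at $c$ and at $c'\downarrow c$. This gives $P^2(S_{p,c})\le2\sup_q|BD_{P_m}(q)-BD_P(q)|$ for every $m$, which proves necessity.

\medskip
\emph{Corollary \ref{cor2}.} Uniqueness forces $BD(\theta)>0$. Almost surely $\BDn(\theta)\to BD(\theta)$ and $U_n\to P^2$ weakly, since $U_n$ is within $1/n$ in total variation of the square of the empirical measure. By Lemma \ref{closure}(a), $(\hat\theta_n)$ is bounded. Along any subsequence as in Lemma \ref{closure}(b), the portmanteau theorem yields
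\[
BD(\theta)\le\limsup\BDn(\hat\theta_n)\le P^2(K_p\le-c)\le BD(p).
\]
Hence $p=\theta$ and $P^2(-c<K_\theta\le0)=0$. Under the additional hypothesis this forces $c=0$. \QEDB

\subsection*{(C) Proof of Theorem \ref{rate}(a)}

Constants $C$ depend only on $\alpha$ and $L$. Let $m=\lfloor n/2\rfloor$, and let $\nu_m$ be the empirical measure of the independent pairs $(X_{2i-1},X_{2i})$, $i\le m$. The measure $U_n$ is the average of $\nu_m$ over all permutations of the sample \cite{hoeffding}. By convexity it suffices to bound $\E\sup_p|(\nu_m-P^2)(A_p)|$. Only $\|p\|\le2$ matters.

\medskip
\emph{Step 1: a PAC--Bayes inequality.} Let $f_\omega:\Hs^2\to[-1,1]$ be jointly measurable. Let $\pi$ and $\mu_p$ be laws for $\omega$ such that, for all $p$,
\[
1+\mathrm{KL}(\mu_p\|\pi)\le\kappa,\qquad\int P^2(f_\omega^2)\,d\mu_p(\omega)\le\sigma^2 .
\]
Then
\begin{equation}\label{pac}
\E\sup_p\Big|(\nu_m-P^2)\int f_\omega\,d\mu_p(\omega)\Big|\le2\sigma\sqrt{\kappa/m}+2\kappa/m .
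\end{equation}
To see this, take $0<\lambda\le1$ and put $\Psi(\omega):=\lambda m|(\nu_m-P^2)f_\omega|-\lambda^2mP^2(f_\omega^2)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\Psi(\omega)}\le2$. The entropy inequality $\int\Psi\,d\mu_p\le\mathrm{KL}(\mu_p\|\pi)+\log\int e^\Psi d\pi$ and Jensen's inequality bound the left side of \eqref{pac} by $\lambda\sigma^2+\kappa/(\lambda m)$. Choose $\lambda=\min\{1,\sqrt{\kappa/(m\sigma^2)}\}$.

\medskip
\emph{Step 2: smoothing.} Identify $\Hs\oplus\R$ with $\R^d$, $d=k+1$, or with $\ell^2$. Put $w_p:=(-p,\|p\|^2)$ and $\psi:=(x+y,1)$. Then
\[
K_p=\langle x,y\rangle+\langle w_p,\psi\rangle,\qquad\|w_p\|^2\le20,\qquad1\le\|\psi\|\le3 .
\]
For $v\in\R^d$ let $h_v(x,y):=\mathbf 1\{\langle x,y\rangle+\langle v,\psi\rangle\le0\}$. If $d=\infty$, then $v$ is an arbitrary real sequence and $\langle v,\psi\rangle$ denotes the upper limit of the partial sums.

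Let $t_j:=2^{-j}$, and let $\mu_{p,j}$ be the product measure $N(w_p,t_j^2I)$. Let $\pi_j:=N(0,(t_j^2+20/d)I)$, where $20/\infty=0$. The formula for the relative entropy of Gaussian measures gives
\[
1+2\,\mathrm{KL}(\mu_{p,j}\|\pi_j)\le\kappa_j:=1+d\log\Big(1+\frac{20}{d\,t_j^2}\Big)\le\frac{21}{t_j^2},
\]
with $\kappa_j:=1+20/t_j^2$ if $d=\infty$. The sequence $\kappa_j$ increases.

Let $\Phi$ be the distribution function of a standard normal variable $g$, and put $\phi_{p,j}:=\int h_v\,d\mu_{p,j}(v)=\Phi(-K_p/(t_j\|\psi\|))$. Then
\[
r_{p,j}:=|\mathbf 1_{A_p}-\phi_{p,j}|=\mu_{p,j}(h_v\ne\mathbf 1_{A_p})=\Phi\Big(-\frac{|K_p|}{t_j\|\psi\|}\Big)\le\frac12 .
\]
By Condition M,
\begin{equation}\label{var}
P^2(r_{p,j})\le\E_g\,P^2(|K_p|\le3t_j|g|)\le3Lt_j^\alpha .
\end{equation}

\medskip
\emph{Step 3: chaining.} For $J\ge0$ write
\[
\mathbf 1_{A_p}=\phi_{p,0}+\sum_{j=1}^J(\phi_{p,j}-\phi_{p,j-1})+(\mathbf 1_{A_p}-\phi_{p,J}).
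\]
To the first term apply \eqref{pac} with $\sigma=1$ and $\kappa=\kappa_0$. The $j$th increment is the mean of $h_v-h_{v'}$ under $\mu_{p,j}\otimes\mu_{p,j-1}$. By \eqref{var}, we can apply \eqref{pac} to it with $\pi=\pi_j\otimes\pi_{j-1}$, $\kappa=\kappa_j$ and $\sigma^2=9Lt_j^\alpha$.

The last term is bounded in absolute value by $\bar r_p:=2r_{p,J}(1-r_{p,J})$, which is the mean of $|h_v-h_{v'}|$ under $\mu_{p,J}\otimes\mu_{p,J}$. So it contributes at most $|(\nu_m-P^2)\bar r_p|+2P^2(\bar r_p)$. Here $P^2(\bar r_p)\le6Lt_J^\alpha$, and \eqref{pac} applies with $\sigma^2=6Lt_J^\alpha$ and $\kappa=\kappa_J$. Altogether,
\begin{equation}\label{chain}
\E\Delta_n\le C\Big(t_J^\alpha+\sum_{j=0}^J\big(a_j+\kappa_j/n\big)\Big),\qquad a_j:=\sqrt{t_j^\alpha\kappa_j/n}.
\end{equation}

\medskip
\emph{Step 4: summation.} Let $D:=\min\{k,n^{2/(2+\alpha)}\}$ and $\rho:=\rho_{n,k}$. Then
\begin{equation}\label{D}
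\rho=D^{(2-\alpha)/4}n^{-1/2}\le D^{-\alpha/2}\le1,
\end{equation}
and the first inequality is an equality if $D=n^{2/(2+\alpha)}$. Take the largest $J$ with $t_J^\alpha\ge\rho$, so that $t_J^\alpha\le2\rho$.

For $t_j\ge D^{-1/2}$ we use $a_j\le Ct_j^{\alpha/2-1}n^{-1/2}$. These terms sum to at most $C\rho$. An index $j\le J$ with $t_j<D^{-1/2}$ can exist only if $D=k$. For such $j$ we have $\kappa_j\le Ck(kt_j^2)^{-\alpha/4}$, and so $a_j\le C\rho\,(kt_j^2)^{\alpha/8}$. These terms also sum to at most $C\rho$.

Finally, $a_j\le C\rho\le Ct_j^\alpha$ for $j\le J$, so $\kappa_j/n=a_j^2/t_j^\alpha\le Ca_j$. Now \eqref{chain} gives $\E\Delta_n\le C\rho$. \QEDB

\subsection*{(D) Proof of Theorems \ref{rate}(b) and \ref{noclt}}

\emph{The construction.} Fix a copy of $\R^3$ in $\Hs$ and orthonormal vectors $e_0,e_1,\dots$, finitely or infinitely many, orthogonal to it. Divide the positive indices into blocks $I_l$ of even sizes $N_l\ge8$, and put $t_l:=1/(8\sqrt{N_l})<1/20$. Choose weights $q_j\ge0$ whose block sums $s_l:=\sum_{j\in I_l}q_j$ satisfy
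\begin{equation}\label{budget}
\sum_l s_lt_l^{-\alpha}\le\tfrac12 ,
\end{equation}
and let $q_0:=1-\sum_ls_l\ge1/2$. Draw a label $j$ with probability $q_j$ and, independently, $Y$ uniformly in the open unit ball of $\R^3$. Set
\[
X:=Y\ \text{ if }j=0,\qquad X:=t_lY+\tfrac12(e_0+e_j)\ \text{ if }j\in I_l .
\]
Then $\|X\|\le1$. Given its label, $X$ is uniform on a three--dimensional ball, so HB holds.

We check Condition M. Primes denote an independent copy. For $z\ne0$ in $\R^3$, the density of $\langle Y,z\rangle$ is at most $3/(4\|z\|)$. Also $\E\|Y'-z'\|^{-1}\le\E\|Y'\|^{-1}=3/2$. Thus $\langle Y-z,Y'-z'\rangle$ has a density bounded by $9/8$, for all $z,z'\in\R^3$.

Let $T$ be the coefficient of $Y$ in $X$. Given the labels, $K_p(X,X')$ is a constant plus $TT'$ times a variable of this form. By \eqref{budget}, $\E T^{-\alpha}\le3/2$. Therefore
\[
P^2(|K_p|\le t)\le\E\min\Big\{1,\frac{9t}{4TT'}\Big\}\le\frac94\,t^\alpha\,(\E T^{-\alpha})^2\le6t^\alpha .
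\]
For $\alpha=1$, the density of $K_p(X,X')$ is at most $\frac98(\E T^{-1})^2<3$.

For a block $I_l$ and $\sigma\in\{-1,1\}^{I_l}$, consider the test point
\[
p_\sigma:=\tfrac14e_0+2t_l\sum_{j\in I_l}\sigma_je_j,\qquad\|p_\sigma\|^2=\tfrac18 .
\]
By \eqref{expand} there are three cases.
\begin{itemize}
\item If neither label is in $I_l$, then $K_{p_\sigma}(X,X')$ does not depend on $\sigma$.
\item If one label is in $I_l$ and the other is not $0$, then $K_{p_\sigma}\ge\frac18-2t_l-\frac1{400}>0$.
\item If the labels are $0$ and $j\in I_l$, then $K_{p_\sigma}=t_l(\langle Y,Y'\rangle-\sigma_j)$. This is nonpositive exactly when $\sigma_j=1$.
\end{itemize}
Consequently, for a number $b$ not depending on $\sigma$,
\begin{equation}\label{embed}
BD(p_\sigma)=b+2q_0\sum_{j\in I_l:\ \sigma_j=1}q_j .
\end{equation}
If there is only one block, then $b=q_0^2\Pr(\langle Y,Y'\rangle\le-1/8)$.

\medskip
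\emph{Theorem \ref{rate}(b).} Use a single block $\{1,\dots,N\}$, where $N$ is the largest even integer not exceeding $\min\{k-4,\,8n^{2/(2+\alpha)}\}$. Then $N\ge8$ and $D/2\le N\le8D$, with $D$ as in \eqref{D}. Put
\[
s:=\tfrac12(8\sqrt N)^{-\alpha},\qquad\beta:=\tfrac15\min\{1,\sqrt{N/(ns)}\}.
\]
For $\omega\in\{-1,1\}^{N/2}$ let $P_\omega$ have the weights
\[
q_{2i-1}=\frac sN(1+\beta\omega_i),\qquad q_{2i}=\frac sN(1-\beta\omega_i).
\]
Let $d_H$ be the Hamming distance. Taking $\sigma=(\omega_1,-\omega_1,\omega_2,-\omega_2,\dots)$ in \eqref{embed} gives
\[
\max_\sigma|BD_{P_\omega}(p_\sigma)-BD_{P_{\omega'}}(p_\sigma)|\ge2\beta s\,d_H(\omega,\omega')/N .
\]
Let $\hat\omega$ minimize $\omega'\mapsto\max_\sigma|\widetilde D_n(p_\sigma)-BD_{P_{\omega'}}(p_\sigma)|$. By the triangle inequality, the error of $\widetilde D_n$ under $P_\omega$ is at least $\beta s\,d_H(\hat\omega,\omega)/N$.

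If $d_H(\omega,\omega')=1$, then
\[
\mathrm{KL}(P_\omega^{\otimes n}\|P_{\omega'}^{\otimes n})\le n\chi^2(P_\omega\|P_{\omega'})=\frac{8n\beta^2s}{N(1-\beta^2)}\le\frac12 .
\]
By Pinsker's inequality the total variation distance is at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} states that, on a cube of dimension $N/2$ whose neighbours are within total variation $v$, every $\hat\omega$ satisfies $\max_\omega\E\,d_H(\hat\omega,\omega)\ge N(1-v)/4$. So the maximal risk is at least
\[
\frac{\beta s}8=\frac1{40}\min\{s,\sqrt{sN/n}\}.
\]
By \eqref{D}, both entries of the minimum are at least an absolute multiple of $\rho_{n,k}$.

\medskip
\emph{Theorem \ref{noclt}.} Use the blocks $l\ge3$ with $N_l=2^l$, $s_l=t_l^\alpha/l^2$, and equal weights within each block. Then \eqref{budget} holds. Given $n$, take the least $l\ge3$ with $N_l\ge n^{2/(2+\alpha)}$. Then $ns_l\le N_l/l^2$, and $s_l$ is of order $n^{-\alpha/(2+\alpha)}(\log n)^{-2}$.

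Let $n_0$ and $n_l$ count the observations with label $0$ and with label in $I_l$. By Chernoff's bound and the Borel--Cantelli lemma, a.s.\ for all large $n$,
\[
n_0\ge n/3,\qquad ns_l/2\le n_l\le2ns_l\le N_l/2 .
\]
We may therefore choose $\sigma$ with exactly $N_l/2$ positive entries, including those at all observed labels in $I_l$. By \eqref{embed}, $BD(p_\sigma)=BD(p_{-\sigma})$. The three cases above give $\BDn(p_\sigma)-\BDn(p_{-\sigma})=n_0n_l/\binom n2$. Hence $\Delta_n\ge n_0n_l/n^2\ge s_l/6$. In particular $\sqrt n\,\Delta_n\to\infty$ a.s. \QEDB

\subsection*{(E) Proof of Theorem \ref{bump}}

Given $\xi$, the law of $X$ is atomless and carried by a line. A line meets a sphere in at most two points, so HB holds.

The functions $u\mapsto\langle w,\varphi_u\rangle$, $w\in\Hs$, are dense in $C[0,1-\delta]$. Indeed, a finite signed measure $\nu$ annihilating them satisfies $\varphi*\nu=0$. The Fourier transform of $\varphi$ is entire and nonzero, so $\nu=0$.

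Fix the sample and $\gamma>0$. By density there is $w$ such that $\langle w,\varphi_{\xi_i}\rangle>0$ for $i\le n$, while $\langle w,\varphi_u\rangle<0$ outside a set of values $u$ of probability at most $\gamma$. Let $p=\lambda w$ with $\lambda>0$.

Inner products of bumps are nonnegative, so \eqref{expand} gives $BD(p)\le2\gamma$. If $|\xi_i-\xi_j|\ge\delta$, then
\[
K_p(X_i,X_j)=-\lambda\langle w,X_i+X_j\rangle+\lambda^2\|w\|^2,
\]
which is negative for small $\lambda$. As $\gamma$ is arbitrary, $\Delta_n$ is at least the proportion of such pairs. This proportion converges a.s.\ to $\Pr(|\xi_1-\xi_2|\ge\delta)\ge1-2\delta/(1-\delta)\ge1-3\delta$. \QEDB

\subsection*{(F) Proof of Theorem \ref{muntz}}

Call $z\in\ell^2$ \emph{thin} if $\sum_{j:\,z_j\ne0}1/(j+1)<\infty$. Thin vectors form a linear space. We need three facts.

\begin{enumerate}[label=(\roman*)]
\item \emph{If $z$ and $Mz$ are thin, then $z=0$.} The power series $f(t)=\sum_jz_jt^j$ converges in $L^2(0,1)$, because $G$ is the Gram matrix of the monomials and is bounded. We have $\int_0^1t^if(t)\,dt=(Gz)_i$. Since $Gz$ is thin, these integrals vanish for a set of integers $i$ with $\sum1/(i+1)=\infty$. By M\"untz's theorem \cite[Section 4.2]{be}, such monomials span a dense subspace of $L^2(0,1)$. So $f=0$ and $z=0$.
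\item \emph{Almost surely, $Z$ is thin and has infinitely many nonzero coordinates.} This holds because $\sum(j+1)^{-2}<\infty$ and $\sum(j+1)^{-1}=\infty$.
\item \emph{If $v$ is not thin, then $\langle v,Z\rangle$ has no atoms.} Almost surely some $j\ge1$ has $v_j\ne0$ and $b_j=1$. Condition on $(b_i)$, and then on the $\zeta_i$ with $i\ne j$.
\end{enumerate}

The same conditioning, together with $\epsilon$, gives $X$ an atomless law on a line. So HB holds.

Suppose that $P^2(S_{p,0})>0$. Then there are signs $\epsilon,\epsilon'$ such that, with $W=\epsilon e_0+Z$ and an independent $W'=\epsilon'e_0+Z'$, the variable
\[
K_p(X,X')=\big\langle W-M^{-\epsilon/2}p,\ M^{(\epsilon+\epsilon')/2}W'-M^{\epsilon/2}p\big\rangle
\]
vanishes with positive probability. By (iii), the second argument is thin with positive probability.

If $\epsilon=\epsilon'$, this happens for two distinct thin values of $W'$, since $W'$ has no atoms. Their difference $z\ne0$ is thin, and so is $M^\epsilon z$. This contradicts (i), applied to $z$ or to $M^{-1}z$.

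If $\epsilon\ne\epsilon'$, then $M^{\epsilon/2}p$ is thin by (ii). By symmetry so is $M^{-\epsilon/2}p$, and (i) gives $p=0$. But then
\[
K_0(X,X')=-1+\langle Z,Z'\rangle\le-2/3,
\]
again a contradiction. Hence $P^2(S_{p,0})=0$ for all $p$.

Next, let $E$ be a finite--dimensional subspace, and condition on $\epsilon$ and $(b_j)$. By (ii) there is $v\ne0$, orthogonal to $M^{-\epsilon/2}E$, supported on finitely many indices $j\ge1$ with $b_j=1$. Conditionally $\langle v,Z\rangle$ has no atoms, so $P(E)=0$. Thus $P(F)=0$.

Finally, $K_0(X,X')=-1$ whenever the signs differ and $Z,Z'$ have disjoint supports. Therefore
\[
\tau(P)\ge P^2(S_{0,1})\ge\frac12\prod_{j\ge1}\Big(1-\frac1{(j+1)^2}\Big)=\frac14,
\]
and Theorem \ref{criterion}(a) completes the proof. \QEDB

\end{document}
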